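\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\env}{\psi_{1/\rho}}
\newcommand{\Lip}{\mathsf{Lip}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}
\title{A Short Proof for Stochastic Weakly Convex Optimization\\ Beyond Lipschitz Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

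\begin{document}
\maketitle

\begin{abstract}
This paper gives a one-page proof of the theorem of Gao and Deng that stochastic model-based methods with adaptive stepsizes attain the $\Ocal(1/\sqrt K)$ rate, with constant failure probability, on non-Lipschitz weakly convex problems. We sum the descent inequality of the Moreau envelope up to the first exit from a level set. One term of the resulting inequality bounds the failure probability, and the other gives the rate. The argument treats both of their stepsize rules at once, keeps every iterate bounded, and matches or improves every constant. The expectation in the rate is conditioned on staying in the level set, and an example shows that this conditioning cannot be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

Our subject is the composite stochastic problem
\begin{equation}
\min_{x\in\R^n}\ \psi(x):=f(x)+\omega(x),\qquad f(x):=\E_{\xi\sim\Xi}[f(x,\xi)],
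\end{equation}
with $f$ and $\omega$ weakly convex. (We call $g$ $\lambda$-weakly convex, for $\lambda\ge0$, when adding $\frac\lambda2\|\cdot\|^2$ makes it convex.) Davis and Drusvyatskiy \cite{DD} proved that $K$ steps of a stochastic model-based method bring the expected squared gradient of the Moreau envelope $\env$ down to $\Ocal(1/\sqrt K)$. They need a global Lipschitz constant, which is unavailable even for robust phase retrieval.

For the deterministic subgradient method, Li, Zhao, Zhu and So \cite{LZZS} removed this assumption by showing that normalized steps never leave a level set of the envelope. Gao and Deng \cite{GD} treated stochastic methods whose Lipschitz parameter grows arbitrarily fast. They scale the stepsize either by a known growth function or by a Lipschitz estimate taken from an independent sample. Their main theorem has one version for each rule \cite[Theorems 4.2 and 5.2]{GD}. It says that, with constant probability, a constant fraction of the iterates is bounded and the $\Ocal(1/\sqrt K)$ rate holds.

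After a descent lemma, their proof has five stages. It bounds the expected potential, and then the length of a step. It combines the two, through nested conditioning, into a tail bound for $\|x^k\|$. It counts the iterates that fall in a ball. Finally it splits the telescoped descent inequality along those iterates. The chain is run again for the second rule, with an additional lemma on three moments of a ratio. We know of no other proof of the theorem.

\subsection{Contributions}

We replace the five stages by a single stopped sum.
\begin{enumerate}[leftmargin=*,label=\arabic*)]
\item We give a short proof for both rules. It consists of the descent lemma, the stopped sum \eqref{eq:stopped}, and one use of Markov's inequality. Each rule enters through a one-line estimate. Step lengths, tail bounds for individual iterates and counting are not needed.
\item The conclusion is stronger. All iterates are bounded, the ball and the failure probability are smaller, and the average over iterations is controlled as well as the minimum. For the sampled rule, the worst-case Lipschitz constant over samples is replaced by its mean.
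\item We make the statement precise. In \cite{GD} a bound on an expectation is asserted to hold ``with probability at least $1-p$'', and the proof conditions on a good event. We condition explicitly on the event that the iterates stay in a level set. \textbf{Section \ref{sec:cond}} shows that this correction is needed: the bound is false without conditioning, and also false if one conditions only on a fraction of the iterates being bounded.
\end{enumerate}

\paragraph{Other related works}
None of our tools is new. The descent lemma is the argument of \cite{DD}, arranged as in \cite[Lemmas 4.1 and 5.1]{GD}, and we prove it in full. A recent variant appears in \cite{SGT}. Stopping a Lyapunov function at the exit from a level set is the classical method of stochastic stability \cite{Kushner} and goes back to Ville's maximal inequality \cite{Ville}. Stopping times have been applied to stochastic gradient methods under generalized smoothness \cite{Faw,LQTRJ}. The closest such argument is \cite[Theorem 5.3]{LQTRJ}, which also applies Markov's inequality to a stopped potential, and uses a second stopping time to control the noise. Scaling a step by an independent sample dates back to \cite{And}. Other routes beyond Lipschitz continuity assume specific subgradient bounds \cite{ZZZ}, assume convexity \cite{Kovalev}, or use different oracles \cite{Xie}. Our contribution is to observe that, for the stepsizes of \cite{GD}, one exit time delivers the whole theorem.

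\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\|Z\|_{L^2}:=(\E Z^2)^{1/2}$ for a random variable $Z$, and $\I$ for an indicator. The objective $\psi$ is proper and lower semicontinuous, and functions of the samples are jointly measurable. We use the convention $1/\infty=0$.

\paragraph{Envelope smoothing}
Let $\psi$ be $\lambda$-weakly convex and let $\rho>\lambda$. The minimum in
\[
\env(x):=\min_y\big\{\psi(y)+\tfrac\rho2\|y-x\|^2\big\}
\]
is attained at a unique point $\hat x$, and $\env$ is differentiable with $\nabla\env(x)=\rho(x-\hat x)$ \cite[Lemma 2.2]{DD}. This is the only result we quote. By definition, $\inf\psi\le\env\le\psi$.

\paragraph{Model-based optimization}
A model $f_x(\cdot,\xi)$ is a random approximation of $f$ around $x$, such as the subgradient, prox-linear or truncated model. Fix a horizon $K$ and a point $x^1\in\dom\omega$. Iteration $k$ draws two samples $\xi^k,\tilde\xi^k$, sets $\gamma_k=\gamma(x^k,\tilde\xi^k)$ for a given rule $\gamma(\cdot,\cdot)$, and computes
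\begin{equation}\label{eq:update}
x^{k+1}=\argmin_y\Big\{f_{x^k}(y,\xi^k)+\omega(y)+\frac{\gamma_k}{2}\|y-x^k\|^2\Big\}.
\end{equation}
A rule may ignore $\tilde\xi^k$. We let $\E_k$ denote expectation given all samples drawn before iteration $k$.

\paragraph{Assumptions}
The standing assumptions are those of \cite{GD}. We fix $\rho$ with $\mu:=\rho-\tau-\kappa>0$, where $\kappa,\tau\ge0$ are as below, and put $D:=\psi(x^1)-\inf\psi$.
\begin{enumerate}[leftmargin=35pt,itemsep=2pt,label=\textbf{A\arabic*:},ref=\textbf{A\arabic*}]
\item All samples are independent with law $\Xi$.\label{A1}
\item The function $\omega$ is lower semicontinuous, $\kappa$-weakly convex, and $L_\omega$-Lipschitz on its domain.\label{A2}
\item Each model $f_x(\cdot,\xi)$ is convex. For $x,y\in\dom\omega$,\label{A3}
\[
\E_\xi[f_x(x,\xi)]=f(x),\qquad \E_\xi[f_x(y,\xi)]\le f(y)+\tfrac\tau2\|y-x\|^2 .
\]
\item There is $\Lambda\ge0$ with $\env\ge-\Lambda$.\label{A4}
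\item Each level set $\Lcal_v:=\{x:\env(x)\le v\}$ lies in a ball $\{\|x\|\le\mathsf B_v\}$ with $\mathsf B_v<\infty$.\label{A5}
\end{enumerate}

\begin{rem}
In \cite{GD}, $\mathsf B_v$ is introduced as a bound on the diameter of $\Lcal_v$ and is used in the proofs as a bound on the norm. We follow that usage. Either way, the assumption is that the level sets are bounded.
\end{rem}

\begin{rem}
For $z=tx+(1-t)y$ with $x,y\in\dom\omega$ and $t\in[0,1]$, \ref{A3} gives
\[
f(z)\le t\,\E f_z(x,\xi)+(1-t)\,\E f_z(y,\xi)\le tf(x)+(1-t)f(y)+\tfrac\tau2t(1-t)\|x-y\|^2 .
\]
So $\psi$ is $(\tau+\kappa)$-weakly convex, and the envelope facts above apply.
\end{rem}

\paragraph{Structure of the paper}
\textbf{Section \ref{sec:general}} contains the argument, for any rule that satisfies one moment condition. \textbf{Sections \ref{sec:known}} and \textbf{\ref{sec:unknown}} specialize it to the two rules of \cite{GD}. \textbf{Section \ref{sec:cond}} explains the conditioning. Proofs are in the appendix.

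\section{Weakly convex optimization under normalized stepsizes}\label{sec:general}

Both rules make $\gamma_k$ about $\sqrt K$ times the Lipschitz constant of the model. We state this property as a condition.
\begin{enumerate}[leftmargin=35pt,label=\textbf{N\arabic*:},ref=\textbf{N\arabic*}]
\item There is a constant $c$ such that, for every $x\in\dom\omega$, the model $f_x(\cdot,\xi)$ is $\Lip(x,\xi)$-Lipschitz, $\gamma(x,\tilde\xi)>\kappa$, and\label{N1}
\[
\bigg\|\frac{\Lip(x,\xi)+L_\omega}{\gamma(x,\tilde\xi)-\kappa}\bigg\|_{L^2}\le\frac{c}{\sqrt K}.
\]
\end{enumerate}
Write $\bar\gamma(x):=\E_{\tilde\xi}[\gamma(x,\tilde\xi)]$.

\begin{lem}\label{lem:descent}
Under \ref{A1} to \ref{A3} and \ref{N1},
\[
\E_k[\env(x^{k+1})]\le\env(x^k)-\frac{\mu}{2\rho\,\bar\gamma(x^k)}\|\nabla\env(x^k)\|^2+\frac{\rho c^2}{2K}.
\]
\end{lem}

The errors in \textbf{Lemma \ref{lem:descent}} add up to $\rho c^2/2$ wherever the iterates go. The only obstacle is that $\bar\gamma(x^k)$ may be huge far from the origin. So we stop summing when the iterates leave a level set.

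\subsection{Stability and convergence from one sum}

For $\delta\in(0,1)$, define
\begin{equation}\label{eq:defs}
\Delta:=\env(x^1)+\Lambda+\rho c^2,\qquad
\Ecal_\delta:=\{x^1,\dots,x^K\in\Lcal_{\Delta/\delta}\},\qquad
\Gamma_\delta:=\sup_{x\in\Lcal_{\Delta/\delta}\cap\dom\omega}\bar\gamma(x).
\end{equation}
Let $T$ be the first $k\le K$ with $x^k\notin\Lcal_{\Delta/\delta}$, and let $T=K+1$ if there is none. Summing \textbf{Lemma \ref{lem:descent}} over $k<T$ gives
\begin{equation}\label{eq:stopped}
\E[\env(x^T)]+\frac{\mu}{2\rho\,\Gamma_\delta}\,\E\Big[\sum_{k<T}\|\nabla\env(x^k)\|^2\Big]\le\env(x^1)+\frac{\rho c^2}{2}.
\end{equation}
If the iterates exit, then $\env(x^T)$ is large, so the first term makes an exit unlikely. If they do not exit, the second term contains all $K$ gradients. These are the two halves of the theorem.

\begin{thm}\label{thm:main}
Under \ref{A1} to \ref{A4} and \ref{N1}, for every $\delta\in(0,1)$ we have $\Prob(\Ecal_\delta)\ge1-\delta$ and
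\begin{equation}\label{eq:main}
\frac1K\sum_{k=1}^K\E\big[\|\nabla\env(x^k)\|^2\,\big|\,\Ecal_\delta\big]\le\frac1{1-\delta}\cdot\frac{2\rho}{\mu}\Big[D+\frac{\rho c^2}{2}\Big]\frac{\Gamma_\delta}{K}.
\end{equation}
\end{thm}

\begin{rem}
Markov's inequality under $\Prob(\,\cdot\mid\Ecal_\delta)$ gives a version without expectations. For $\varepsilon\in(0,1)$, with probability at least $(1-\delta)(1-\varepsilon)$, the event $\Ecal_\delta$ occurs and $\frac1K\sum_k\|\nabla\env(x^k)\|^2$ is at most $1/\varepsilon$ times the right side of \eqref{eq:main}.
\end{rem}

\section{Weakly convex optimization under generalized Lipschitzness}\label{sec:known}

The first rule of \cite{GD} uses a known continuous nondecreasing function $\Gcal:\R_+\to\R_+$.
\begin{enumerate}[leftmargin=35pt,label=\textbf{C\arabic*:},ref=\textbf{C\arabic*}]
\item The model $f_x(\cdot,\xi)$ is $L_f(\xi)\Gcal(\|x\|)$-Lipschitz, where $\E[L_f(\xi)^2]\le L_f^2$.\label{C1}
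\end{enumerate}

\begin{thm}\label{thm:known}
Assume \ref{A1} to \ref{A5} and \ref{C1}. For $\alpha>0$, take
\[
\gamma_k=\rho+\tau+\kappa+\alpha\big(\Gcal(\|x^k\|)+1\big)\sqrt K ,
\]
and put $c=(L_f+L_\omega)/\alpha$ in \eqref{eq:defs}. For every $\delta\in(0,1)$, the event $\Ecal_\delta$ has probability at least $1-\delta$. On it, all of $x^1,\dots,x^K$ lie in the ball of radius $\mathsf B_{\Delta/\delta}$. Moreover,
\[
\frac1K\sum_{k=1}^K\E\big[\|\nabla\env(x^k)\|^2\,\big|\,\Ecal_\delta\big]
\le\frac1{1-\delta}\cdot\frac{2\rho}{\mu}\Big[D+\frac{\rho c^2}{2}\Big]
\bigg(\frac{\rho+\tau+\kappa}{K}+\frac{\alpha(\Gcal(\mathsf B_{\Delta/\delta})+1)}{\sqrt K}\bigg).
\]
\end{thm}

For comparison, \cite[Theorem 4.2]{GD} has the same stepsize and the same $\Delta$, and takes $\delta\in(0,1/4)$ and $p\in(2\delta,1)$. It asserts that, with probability at least $1-p$, at least $(1-2\delta/p)K$ iterates lie in the ball of radius $\mathsf R(\delta):=\mathsf B_{\Delta/\delta}+4c/\sqrt K$, and
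\begin{equation}\label{eq:GD1}
\min_{k\le K}\E\big[\|\nabla\env(x^k)\|^2\big]\le\frac{p}{p-2\delta}\cdot\frac{2\rho}{\mu}\Big[D+\frac{\rho c^2}{2}\Big]
\bigg(\frac{\rho+\tau+\kappa}{K}+\frac{\alpha(\Gcal(\mathsf R(\delta))+1)}{\sqrt K}\bigg).
\end{equation}
With the expectation conditioned on $\Ecal_\delta$, all of this follows from \textbf{Theorem \ref{thm:known}}. Indeed, a minimum is at most an average, and
\begin{equation}\label{eq:compare}
1-\delta\ge1-p,\qquad \frac1{1-\delta}\le\frac1{1-2\delta/p}=\frac p{p-2\delta},\qquad \mathsf B_{\Delta/\delta}\le\mathsf R(\delta).
\end{equation}

\section{Weakly convex optimization under unknown Lipschitzness}\label{sec:unknown}

The second rule estimates the Lipschitz constant from $\tilde\xi^k$. It relies on the following two conditions, called reference Lipschitz continuity in \cite{GD}.
\begin{enumerate}[leftmargin=35pt,itemsep=2pt,label=\textbf{D\arabic*:},ref=\textbf{D\arabic*}]
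\item For $x\in\dom\omega$, the model $f_x(\cdot,\xi)$ is $\Lip(x,\xi)$-Lipschitz.\label{D1}
\item For $x\in\dom\omega$ and independent $\xi,\tilde\xi\sim\Xi$, we have $\|\Lip(x,\xi)-\Lip(x,\tilde\xi)\|_{L^2}\le\sigma$.\label{D2}
\end{enumerate}

\begin{thm}\label{thm:unknown}
Assume \ref{A1} to \ref{A5}, \ref{D1} and \ref{D2}. For $\alpha>0$, take
\[
\gamma_k=\rho+\tau+\kappa+\max\{\Lip(x^k,\tilde\xi^k),\alpha\}\sqrt K ,
\]
and put $c=(\alpha+\sigma+L_\omega)/\alpha$ in \eqref{eq:defs}. For every $\delta\in(0,1)$, the event $\Ecal_\delta$ has probability at least $1-\delta$. On it, all of $x^1,\dots,x^K$ lie in the ball of radius $\mathsf B_{\Delta/\delta}$. Moreover,
\[
\frac1K\sum_{k=1}^K\E\big[\|\nabla\env(x^k)\|^2\,\big|\,\Ecal_\delta\big]
\le\frac1{1-\delta}\cdot\frac{2\rho}{\mu}\Big[D+\frac{\rho c^2}{2}\Big]
\bigg(\frac{\rho+\tau+\kappa}{K}+\frac{\alpha+\bar{\mathsf G}_\delta}{\sqrt K}\bigg),
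\]
where $\bar{\mathsf G}_\delta:=\sup\{\E_\xi[\Lip(x,\xi)]:x\in\dom\omega,\ \|x\|\le\mathsf B_{\Delta/\delta}\}$.
\end{thm}

With this value of $c$, \cite[Theorem 5.2]{GD} makes the same assertion as before, with the right side of \eqref{eq:GD1} replaced by
\begin{equation}\label{eq:GD2}
\frac{p}{p-2\delta}\cdot\frac{2\rho}{\mu}\big[D+\rho c^2\big]\bigg(\frac{\rho+\tau+\kappa}{K}+\frac{\alpha+\mathsf G_\delta}{\sqrt K}\bigg),
\qquad \mathsf G_\delta:=\sup_{\|x\|\le\mathsf R(\delta)}\ \sup_\xi\ \Lip(x,\xi).
\end{equation}
Its conditional form follows from \textbf{Theorem \ref{thm:unknown}}, by \eqref{eq:compare} and $\bar{\mathsf G}_\delta\le\mathsf G_\delta$. Unlike $\mathsf G_\delta$, the constant $\bar{\mathsf G}_\delta$ can be finite for unbounded noise, such as additive Gaussian noise in the subgradient.

\section{The role of conditioning}\label{sec:cond}

The left side of \eqref{eq:GD1} is a deterministic number, so one might read the bound as unconditional. One might also condition on the event used in the proofs of \cite{GD},
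\[
\Acal:=\big\{\text{at least $(1-2\delta/p)K$ of $x^1,\dots,x^K$ have norm at most $\mathsf R(\delta)$}\big\}.
\]
Both readings fail. A rare large sample can throw the iterate to a region where the gradient is large and the steps are tiny, and it then stays there for a long time.

\begin{prop}\label{prop:cond}
Let $\delta=1/5$ and $p=1/2$. For each of the two rules and for arbitrarily large $K$, there is a convex instance in $\R^2$ that satisfies the corresponding assumptions and has
\[
\min_{k\le K}\E\big[\|\nabla\env(x^k)\|^2\,\I_{\Acal}\big]\ge c_0K^{-1/3},
\]
while the right side of \eqref{eq:GD1}, respectively \eqref{eq:GD2}, is at most $c_1K^{-1/2}$. Here $c_0,c_1>0$ are absolute constants.
\end{prop}

For $Z\ge0$, both $\E[Z]$ and $\E[Z\mid\Acal]$ are at least $\E[Z\,\I_\Acal]$, so the proposition rules out both readings. Conditioning on $\Ecal_\delta\subseteq\Acal$ repairs the statement with no loss in any constant.

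\section{Conclusions}

One stopped sum proves both the stability and the $\Ocal(1/\sqrt K)$ rate in the main theorem of \cite{GD}. To analyze another stepsize rule, it suffices to check \ref{N1} and to bound the mean of $\gamma$ on a level set. We have not revisited the asymptotic and convex companion results of \cite{GD}. It would be interesting to know whether momentum methods admit an equally short analysis.

\newpage
\appendix
\section*{Appendix}

\paragraph{Structure of the appendix}
\textbf{Sections \ref{app:general}}, \textbf{\ref{app:known}} and \textbf{\ref{app:unknown}} form the complete proof of the main theorem. \textbf{Section \ref{app:cond}} gives the counterexample, on which that proof does not depend.

\section{Proof of results in Section \ref{sec:general}}\label{app:general}

\subsection{Proof of Lemma \ref{lem:descent}}

Condition on the past and on $\tilde\xi^k$, so that $x=x^k$ and $\gamma=\gamma_k$ are fixed. The function $h:=f_x(\cdot,\xi^k)+\omega$ is Lipschitz on $\dom\omega$ with constant $\ell:=\Lip(x,\xi^k)+L_\omega$. Write $x^+=x^{k+1}$, $r=\|\hat x-x\|$ and $s=\|x^+-x\|$. Since $x^+$ minimizes the $(\gamma-\kappa)$-strongly convex function in \eqref{eq:update},
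\[
\frac{\gamma-\kappa}2\|\hat x-x^+\|^2
\le h(\hat x)+\frac\gamma2r^2-h(x^+)-\frac\gamma2s^2
\le h(\hat x)-h(x)+\frac\gamma2r^2+\frac{\ell^2}{2\gamma}.
\]
The second step uses $h(x)-h(x^+)\le\ell s\le\frac\gamma2s^2+\frac{\ell^2}{2\gamma}$. By \ref{A3} and the definition of $\hat x$,
\[
\E_{\xi^k}[h(\hat x)-h(x)]\le\psi(\hat x)-\psi(x)+\frac\tau2r^2\le\frac{\tau-\rho}2r^2 .
\]
Now use $\hat x$ as a candidate in the minimum that defines $\env(x^+)$. As $\gamma+\tau-\rho=(\gamma-\kappa)-\mu$, the last two displays give
\[
\E_{\xi^k}[\env(x^+)]-\env(x)\le\frac\rho2\Big(\E_{\xi^k}\|\hat x-x^+\|^2-r^2\Big)
\le-\frac{\rho\mu r^2}{2\gamma}+\frac\rho2\cdot\frac{\E_{\xi^k}[\ell^2]}{(\gamma-\kappa)^2},
\]
where we also used $0<\gamma-\kappa\le\gamma$. Average over $\tilde\xi^k$. The lemma follows from \ref{N1}, Jensen's inequality $\E_k[1/\gamma]\ge1/\bar\gamma(x)$, and $\rho r=\|\nabla\env(x)\|$.\qed

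\subsection{Proof of Theorem \ref{thm:main}}

By \ref{A4}, \textbf{Lemma \ref{lem:descent}} and induction, each $\env(x^k)$ is integrable. For $k\le K$, the event $\{k<T\}$ is determined by $x^1,\dots,x^k$, and on it $\bar\gamma(x^k)\le\Gamma_\delta$. Multiply \textbf{Lemma \ref{lem:descent}} by $\I\{k<T\}$, take expectations, and sum over $k=1,\dots,K$. The potentials telescope to $\env(x^T)-\env(x^1)$, which proves \eqref{eq:stopped}.

By \eqref{eq:stopped}, the nonnegative variable $\env(x^T)+\Lambda$ has mean at most $\Delta$. Outside $\Ecal_\delta$ it exceeds $\Delta/\delta$. Markov's inequality gives $\Prob(\Ecal_\delta)\ge1-\delta$.

On $\Ecal_\delta$ we have $T=K+1$. Since $\env(x^1)-\env(x^T)\le D$ always holds, \eqref{eq:stopped} also gives
\[
\E\Big[\I_{\Ecal_\delta}\sum_{k=1}^K\|\nabla\env(x^k)\|^2\Big]\le\frac{2\rho\,\Gamma_\delta}{\mu}\Big[D+\frac{\rho c^2}2\Big].
\]
Dividing by $K\,\Prob(\Ecal_\delta)$ yields \eqref{eq:main}.\qed

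\section{Proof of results in Section \ref{sec:known}}\label{app:known}

\subsection{Proof of Theorem \ref{thm:known}}

With $G=\Gcal(\|x\|)$, the ratio in \ref{N1} is at most
\[
\frac{L_f(\xi)G+L_\omega}{\alpha(G+1)\sqrt K}\le\frac{L_f(\xi)+L_\omega}{\alpha\sqrt K},
\]
whose $L^2$ norm is at most $c/\sqrt K$. By \ref{A5}, $\Lcal_{\Delta/\delta}$ lies in the ball of radius $\mathsf B_{\Delta/\delta}$. Hence $\Gamma_\delta\le\rho+\tau+\kappa+\alpha(\Gcal(\mathsf B_{\Delta/\delta})+1)\sqrt K$. Apply \textbf{Theorem \ref{thm:main}}.\qed

\section{Proof of results in Section \ref{sec:unknown}}\label{app:unknown}

\subsection{Proof of Theorem \ref{thm:unknown}}

With $X=\Lip(x,\xi)$ and $Y=\Lip(x,\tilde\xi)$, the ratio in \ref{N1} is at most
\[
\frac{Y+|X-Y|+L_\omega}{\max\{Y,\alpha\}\sqrt K}\le\frac{\alpha+|X-Y|+L_\omega}{\alpha\sqrt K},
\]
whose $L^2$ norm is at most $c/\sqrt K$ by \ref{D2}. By \ref{A5} and $\max\{Y,\alpha\}\le\alpha+Y$, we have $\Gamma_\delta\le\rho+\tau+\kappa+(\alpha+\bar{\mathsf G}_\delta)\sqrt K$. Apply \textbf{Theorem \ref{thm:main}}.\qed

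\section{Proof of results in Section \ref{sec:cond}}\label{app:cond}

\subsection{Proof of Proposition \ref{prop:cond}}

\paragraph{The instance}
Let $m$ be a large even integer, $K=m^6$, $N=1000$ and $q=1/(N^2K)$. Write $x=(u,w)\in\R^2$. Take $\omega=0$, $L_\omega=\tau=\kappa=\Lambda=0$, $\rho=1$, $x^1=(1,0)$, and
\[
f(x)=\max\{0,\ u/m,\ \|x\|-2\}.
\]
Let $f'(x)$ be the subgradient of least norm. A sample is an independent pair $\xi=(\zeta,\eta)$. Here $\eta$ is a uniform sign, and $\zeta$ equals $\pm1$ with probability $q/2$ each and $0$ otherwise. The model is linear:
\[
f_x(y,\xi)=f(x)+\big\langle f'(x)+N\alpha\sqrt K\,\zeta e_1+\eta\,\I\{x=x^1\}e_2,\ y-x\big\rangle .
\]
The noise has mean zero, so \ref{A3} holds. With $t_+=\max\{t,0\}$, the two rules use the following data.
\begin{itemize}[leftmargin=20pt]
\item First rule: $\alpha=1$, $\Gcal(t)=1+m(t-200)_+$ and $L_f(\xi)=2+N\sqrt K|\zeta|$. Then \ref{C1} holds with $L_f=3$.
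\item Second rule: $\alpha=K^{-1/2}$ and $\Lip(x,\xi)=\|f'(x)\|+N|\zeta|+\I\{w\ge0\}+m(\|x\|-200)_+$. Then \ref{D1} and \ref{D2} hold with $\sigma=2\alpha$.
\end{itemize}
In both cases $c=3$, $D\le1$, $\Delta/\delta\le50$ and $\gamma_k\ge2$. As $f$ is $1$-Lipschitz, $\psi_1(x)\ge f(x)-\frac12\ge\|x\|-\frac52$. So \ref{A5} holds, and $\mathsf B_{\Delta/\delta}=150$ bounds both the norm and the diameter of $\Lcal_{\Delta/\delta}$. Then $\mathsf R(\delta)\le200$, $\Gcal(\mathsf R(\delta))=1$ and $\mathsf G_\delta\le N+2$. Thus the bounds \eqref{eq:GD1} and \eqref{eq:GD2} are $\Ocal(K^{-1/2})$.

We need the envelope gradient in two regions. If $\frac12\le u\le1$ and $|w|\le1$, then $\hat x=x-e_1/m$, so $\|\nabla\psi_1(x)\|=1/m$. If $\|x\|\ge4$, then $\hat x=x-x/\|x\|$, so $\|\nabla\psi_1(x)\|=1$.

As long as every $\zeta$ vanishes, the run is simple. The first step sets $w=-\eta^1/\gamma_1$, and $w$ then stays fixed. The coordinate $u$ decreases by $1/(m\gamma_k)$ at step $k$ until $u\le0$, where $f'=0$ and the iterate stops. All these iterates have norm below $2$.

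\paragraph{Early iterates}
Let $F_0$ be the event that $\eta^1=-1$ and all $2K$ samples have $\zeta=0$. Then $\Prob(F_0)\ge\frac12(1-2Kq)\ge\frac14$ and $F_0\subseteq\Acal$. On $F_0$ we have $w\ge0$, so $\gamma_k\ge m^3$ under either rule, and $u$ decreases by at most $m^{-4}$ per step. For $k\le m^4/2$ we therefore have $u\ge\frac12$, and
\[
\E\big[\|\nabla\psi_1(x^k)\|^2\,\I_\Acal\big]\ge\tfrac14m^{-2}.
\]

\paragraph{Late iterates}
For $m^4/4\le j<K$, let $F_j$ be the event that $\eta^1=1$ and $\xi^j$ is the only one of the $2K$ samples with $\zeta\ne0$. These events are disjoint, and $\Prob(F_j)\ge q/4$.

On $F_j$, step $j$ has length between $N/3$ and $N/2$. Under the first rule, this is because $\gamma_j=1+2\sqrt K$. Under the second rule, $w<0$ after the first step, so $\gamma_k=1+m^2$ until the iterate stops. It stops within $2m^3+1$ steps, hence before step $j$, and so $\gamma_j=2$. In both cases $300\le\|x^{j+1}\|\le502$.

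After the jump, the iterate moves radially inward by $1/\gamma_k$ whenever its norm is at least $3$. Since $\gamma_k=\Ocal(m^4)$ on the ball of radius $502$, the norm falls below $3$ within $\Ocal(m^4)$ steps, unless the run ends first. It then stays at most $4$, because these steps have length at most $1$. As $m^4=o(K)$, we get $F_j\subseteq\Acal$.

On the other hand, $\gamma_k\ge m^4$ whenever $\|x^k\|\ge201$. So on $F_j$ we have $\|x^k\|\ge299$ for $j<k\le j+m^4$. Given $m^4/2<k\le K$, summing over $k-m^4/4\le j<k$ yields
\[
\E\big[\|\nabla\psi_1(x^k)\|^2\,\I_\Acal\big]\ge\frac{m^4}{4}\cdot\frac q4=\frac{m^{-2}}{16N^2}.
\]
Since $m^{-2}=K^{-1/3}$, the proposition holds with $c_0=1/(16N^2)$.\qed

\end{document}
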